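# Convex rank correlation estimators and their worst-case ranking errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Niemiro and Rejchel (2009) proved that the ψ-MRC estimator converges to the minimizer of a pairwise hinge criterion, provided this minimizer is unique. We determine how badly such a minimizer can rank in the linear transformation model with independent continuous noise and arbitrary integrable features. For every noise distribution we find the worst-case ranking error, as a function of the optimal error δ, up to absolute constants. It is at most 2δ for log-concave noise, and it is O(δ) if and only if the noise has finite variance. For tails of index 1 < α < 2 it is of order $\delta^{\alpha/2}$. For tails of index α < 1 almost all pairs can be reversed. Over noise distributions with a bounded normalized moment of order α ∈ [1, 2), no nonnegative, nonincreasing convex loss with a negative derivative at zero improves on the order $\delta^{\alpha/2}$.

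**Keywords** Ranking · Linear ranking rule · Transformation model · Convex minimization · Lower bounds · Heavy tails

## 1 Introduction

### 1.1 The problem of ranking in the transformation model

An object has a vector of features $X\in\mathbb R^d$ and a response

$$Y=g(\beta^TX+\varepsilon).\tag{1}$$

Throughout, $g$ is strictly increasing, $\mathbb E|X|<\infty$, and the noise $\varepsilon$ is independent of $X$ and has a continuous distribution function $F$. Examples are the proportional hazards and proportional odds models without censoring. A *design* consists of $d$, $\beta$ and the distribution of $X$. Only the order of responses will be used, so $g$ plays no further role.

Let $(X_1,Y_1)$ and $(X_2,Y_2)$ describe two independent objects. The ranking error of the linear rule $x\mapsto\theta^Tx$ is

$$\Gamma(\theta)=\mathbb P(Y_1>Y_2,\ \theta^TX_1<\theta^TX_2)+\tfrac12\,\mathbb P(Y_1>Y_2,\ \theta^TX_1=\theta^TX_2).\tag{2}$$

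Thus $0\le\Gamma\le1/2$, and $1-4\Gamma(\theta)$ is Kendall's correlation between $\theta^TX$ and $Y$. The least error of any ranking rule is $\Gamma^*=\Gamma(\beta)$. The maximum rank correlation (MRC) estimator minimizes a sample version of (2). Under regularity conditions it is consistent for the direction of $\beta$ (Han 1987) and asymptotically normal (Sherman 1993), but its criterion is discontinuous.

### 1.2 The ψ-MRC rule and its ranking error

Following Bobrowski (2007), Niemiro and Rejchel (2009) replaced (2) with

$$\Psi(\theta)=\mathbb E\,\mathbb I(Y_1>Y_2)\,\psi(\theta^TX_1-\theta^TX_2),\tag{3}$$

where $\psi(t)=(1-t)_+$ is the hinge function. This is also the unpenalized criterion of the ranking support vector machine (Herbrich et al. 2000). The ψ-MRC estimator $\theta_n$ minimizes the corresponding U-statistic. When $\Psi$ has a unique minimizer $\theta_0$, Niemiro and Rejchel showed that $\theta_n\to\theta_0$ almost surely. Under further conditions they proved asymptotic normality.

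These theorems do not compare $\Gamma(\theta_0)$ with $\Gamma^*$. We ask how far they can be strengthened in this direction. For $0<\delta<1/4$ put

$$W_F(\delta)=\sup\{\Gamma(\theta_0):\ \Gamma^*\le\delta,\ \theta_0\text{ minimizes }\Psi\},$$

where the supremum is over all designs in all dimensions. Theorem 1 gives $W_F(\delta)$ up to absolute constants, for all $F$ and $\delta$. Two features suffice for the lower bound. In particular, a guarantee $\Gamma(\theta_0)\le C_F\Gamma^*$ for all designs exists exactly when the noise has finite variance. Theorem 2 gives $C_F=2$ for log-concave noise. Theorem 3 shows that, when $F$ is known only through moment bounds, the loss caused by heavy tails is shared by a wide class of convex functions $\psi$.

It is known that convex criteria need not find the best rule. Positive results use rich classes of rules (Clémençon et al. 2008) or special designs (Li and Duan 1989, for regression). Duchi et al. (2010) and Calauzènes et al. (2012) proved inconsistency results for convex ranking losses. Gao and Zhou (2015) and Uematsu and Lee (2017) treated the pairwise hinge loss with binary responses, and Mao et al. (2023) obtained negative results for linear rules. These papers do not determine the size of the error in model (1).

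The closest quantitative results that we know concern linear classification. Without assumptions on the features, convex minimization can fail completely at arbitrarily small noise (Long and Servedio 2010; Ben-David et al. 2012). For bounded, well-spread features and adversarial labels, logistic regression has worst-case error of the order of the square root of the optimal error (Frei et al. 2021; Ji et al. 2022). Diakonikolas et al. (2020) gave lower bounds for general convex losses, again with adversarial labels. In our setting the noise is independent of the features, and the upper bounds need no boundedness or spread assumption. The necessary regularity comes from the fact that $X_1-X_2$ is a difference of independent copies.

## 2 Upper and lower bounds for the ranking error

Let $S=\beta^TX$, and write $\Delta Z=Z_1-Z_2$ for any variable $Z$ attached to the objects. Put

$$T=|\Delta S|,\qquad D=|\Delta\varepsilon|,\qquad N(t)=\mathbb P(T<t),\qquad Q(t)=\mathbb P(D>t),\qquad q(t)=Q(t)/2.$$

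The function $Q$ is continuous, $Q(0)=1$, and $Q(t)<1$ for $t>0$. For a given $\theta$ let $V=\theta^T\Delta X$ if $S_1\ge S_2$, and $V=-\theta^T\Delta X$ otherwise. Given the features, the responses disagree with this orientation of the pair with probability $q(T)$. Hence

$$2\Psi(\theta)=\mathbb E\,\lambda(V,q(T)),\qquad \lambda(v,q)=(1-q)\psi(v)+q\psi(-v),\tag{4}$$

$$2\Gamma(\theta)=\mathbb E\Big[q(T)+(1-2q(T))\big(\mathbb I(V<0)+\tfrac12\mathbb I(V=0)\big)\Big].\tag{5}$$

In particular $\Gamma^*=\frac12\mathbb Eq(T)=\frac14\mathbb EN(D)$. Until Section 4, $\psi$ is the hinge function.

We use two known inequalities. Part (a) below is Zhang's (2004) inequality applied to pairs. Part (b) is a variant of the inequalities of Alon and Yuster (1995). Let $\Lambda(u)=(1-|u|)_+$.

**Lemma 1** *(a) For every $\theta$ we have $\Gamma(\theta)\le\Psi(\theta)-\Gamma^*$.*

*(b) For $s>0$ and real $k$ we have $\mathbb E\Lambda(\Delta S/s-k)\le\mathbb E\Lambda(\Delta S/s)$. Consequently $N(t)\le5(t/s)N(s)$ for $0<s\le t$.*

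*Proof* For $q\le1/2$ we have $\lambda(v,q)\ge2q$ for all $v$, and $\lambda(v,q)\ge1$ for $v\le0$. So the integrand in (5) is at most $\lambda-q$, which gives (a).

Let $f(u)=\mathbb P(u\le S/s<u+1)$. Then $\mathbb E\Lambda(\Delta S/s-k)=\int f(u)f(u-k)\,du\le\int f^2$, by the Cauchy–Schwarz inequality. The functions $\Lambda(x-k)$ with integer $|k|\le\lceil t/s\rceil$ sum to one for $|x|\le t/s$. There are at most $5t/s$ of them, and $\Lambda(x)\le\mathbb I(|x|<1)$. This proves (b). □

The main result is expressed through truncated moments of $D$. Let

$$m_j(t)=\mathbb E\min(D,t)^j=\int_0^tju^{j-1}Q(u)\,du\quad(j=1,2),\qquad r(t)=m_1(t)/t.$$

The function $r$ decreases continuously and strictly from 1 to 0. Given $\delta$, define $\ell$ by $r(\ell)=\delta$, and put

$$b=\sup_{t\ge\ell}\frac{m_2(t)}t\in(0,\infty],\qquad w_F(\delta)=\min\Big\{1,\ \inf_{h>0}\Big(\frac{\delta}{r(h)}+\frac bh\Big)\Big\}.\tag{6}$$

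**Theorem 1** *There is an absolute constant $c>0$ such that, for every continuous $F$ and every $0<\delta<1/4$,*

$$c\,w_F(\delta)\le W_F(\delta)\le10\,w_F(\delta).$$

*The lower bound holds already for designs with $d\le2$ and bounded features.*

We have not tried to optimize the constants. In the following corollary, asymptotic statements about $W_F$ refer to $\delta\to0$, with constants depending on $F$.

**Corollary 1** *(a) $W_F(\delta)=O(\delta)$ if and only if $\mathbb E\varepsilon^2<\infty$. In that case, for every design and every minimizer of $\Psi$,*

$$\Gamma(\theta_0)\le24\,\frac{\mathbb ED^2}{(\mathbb ED)^2}\,\Gamma^*.$$

*(b) If $\sup_{t>0}t\,\mathbb P(|\varepsilon|>t)<\infty$, then $W_F(\delta)=O(\sqrt\delta)$. Otherwise $W_F(\delta)=1/2$ for every $\delta$.*

*(c) If $\mathbb P(|\varepsilon|>t)\asymp t^{-\alpha}$ as $t\to\infty$, then*

$$W_F(\delta)\asymp\begin{cases}1,&0<\alpha<1,\\ \sqrt{\delta/\log(1/\delta)},&\alpha=1,\\ \delta^{\alpha/2},&1<\alpha<2,\\ \delta\sqrt{\log(1/\delta)},&\alpha=2,\\ \delta,&\alpha>2.\end{cases}$$

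The tails of the noise thus decide the quality of the rule, although the estimator sees only ranks. In the second case of (b), the optimal rule can have Kendall's correlation arbitrarily close to $1$ while that of $\theta_0$ is arbitrarily close to $-1$.

The lower bound rests on two examples. In the first, the values of $S$ form blocks separated by long gaps. The second feature is a noisy version of $S$ with the gaps shortened. The hinge function charges a discordant pair in proportion to its distance, so it prefers the noisy feature.

Note that $\Psi$ has a nonempty compact set of minimizers whenever $\mathbb P(Y_1>Y_2,\theta^T\Delta X<0)>0$ for all $\theta\ne0$, since it then tends to infinity along every ray. This condition holds if $X$ has a density that is positive on some ball. It also holds if $Q>0$ everywhere and $X$ is not concentrated on a hyperplane.

**Lemma 2** *Let $M$ be a positive even integer, and let $h,L>0$ satisfy*

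$$r(h)\le\frac1{50},\qquad L\ge800Mh,\qquad m_2(L)-m_2(2L/M)\ge\frac{96hL}M.\tag{7}$$

*Then there is a design in $\mathbb R^2$, with bounded density and support, such that*

$$\Gamma^*\le\frac{r(h)}{2M}+\frac{r(L/2)}2,$$

*$\Psi$ attains its minimum, and every minimizer satisfies $\Gamma(\theta_0)\ge1/(1000M)$.*

*Proof* Let $J$ be uniform on $\{1,\dots,M\}$ and let $\xi,\zeta$ be uniform on $[0,1]$, all independent. For $a\ge L/(Mh)\ge800$ put

$$X=(aJ+\xi,\ 3J+\xi+\zeta/10),\qquad\beta=(h,0).$$

Minimizers exist by the preceding note. Let $K=|\Delta J|$. Then $\mathbb P(K=0)=1/M$ and $\mathbb P(K=k)=2(M-k)/M^2$ for $1\le k\le M$. The density of $|\Delta\xi|$ is at most 2, so $\mathbb E[q(T)\mid K=0]\le r(h)$. For $K\ge1$ we have $ahK/2\le T\le2ahK$. Therefore

$$\Gamma^*\le\frac{r(h)}{2M}+\frac1{2M}\sum_{k=1}^MQ\Big(\frac{kL}{2M}\Big)\le\frac{r(h)}{2M}+\frac{r(L/2)}2.$$

We now choose $a$. Put $A=M\,\mathbb E[Kq(T)]$ and $H=L/M$. For $k\ge1$,

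$$m_2(2(k+1)H)-m_2(2kH)\le12H^2kQ(2kH).$$

So at $a=H/h$ condition (7) gives

$$A\ge\frac12\sum_{k=1}^{M/2}kQ(2kH)\ge\frac{m_2(L)-m_2(2H)}{24H^2}\ge\frac4a.$$

The quantity $A$ is continuous in $a$ and tends to zero as $a\to\infty$. If $A>1/200$, increase $a$ until $A=1/200$. In either case

$$aA\ge4,\qquad A\le1/200.$$

Write $\theta=(\theta',\theta'')$ and $q_0=\mathbb E[q(T);K\ge1]$. Suppose that $\theta'\ge2|\theta''|$. Then $|V|\le2\theta'$ for $K=0$, and $V\ge\theta'aK/2$ for $K\ge1$. By (4),

$$M(2\Psi(\theta)-q_0)\ge(1-2\theta')_++\theta'aA/2\ge1.$$

On the other hand, take $\theta=(0,10)$. Then $10|\Delta\xi|-1\le V\le11$ for $K=0$, and $1\le V\le50K$ for $K\ge1$. Hence

$$M(2\Psi(0,10)-q_0)\le\mathbb E(2-10|\Delta\xi|)_++12r(h)+50A\le0.4+0.24+0.25<1.$$

Thus every minimizer has $\theta'<2|\theta''|$.

For such a $\theta$ let $s=1$ if $\theta''\ge0$, and $s=-1$ otherwise. The event

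$$\{K=0,\quad 0<\Delta\xi<1/60,\quad s\Delta\zeta<-1/2\}$$

has probability at least $1/(8\cdot61M)$. On this event $S_1>S_2$, while

$$\theta^T\Delta X=(\theta'+\theta'')\Delta\xi+\theta''\Delta\zeta/10<0.$$

Conditionally on it, $Y_1>Y_2$ with probability at least $1/2$. So $\Gamma(\theta)\ge1/(976M)$. □

The second example uses rare points of high leverage, an idea taken from Long and Servedio (2010).

**Lemma 3** *If $\sup_{t>0}tQ(t)=\infty$, then $W_F(\delta)=1/2$ for every $0<\delta<1/4$.*

*Proof* Take $h$ with $r(h)\le1/2$, and let $0<\eta<1/5$ and $a>2$. Put $\beta=(h,0)$. Let $X$ equal $(\xi,-\xi)$, $(2,\eta^{-2})$ or $(a,0)$ with probabilities $1-2\eta$, $\eta$ and $\eta$, where $\xi$ is uniform on $[0,1]$. Call objects of the first kind ordinary. Minimizers of $\Psi$ exist because $Q>0$. Let $(\theta',\theta'')$ be one of them.

For an ordinary object paired with $(a,0)$ we have $V=a\theta'+(\theta''-\theta')\xi$ and $T\le ah$. Since $\int_0^1V\cdot(4-6\xi)\,d\xi=a\theta'$, we get $\int_0^1|V|\,d\xi\ge a|\theta'|/4$. The inequality $\lambda(v,q)\ge q|v|$ now gives

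$$1=2\Psi(0)\ge2\Psi(\theta',\theta'')\ge\eta(1-2\eta)\,aQ(ah)\,|\theta'|/4.$$

By assumption we can choose $a$ so that this forces $|\theta'|<\eta^2/4$.

Suppose that $\theta''\le\theta'$. An ordinary object paired with $(2,\eta^{-2})$ then has $V<1$ and $T\ge h$. There the slope of $\lambda$ in $v$ is at most $-(1-Q(h))\le-1/2$. Increasing $\theta''$ lowers the contribution of these pairs to $2\Psi$ at a rate of at least $(1-2\eta)/\eta>3$. Since $\lambda$ is 1-Lipschitz in $v$, all other pairs raise $2\Psi$ at a rate of at most $1+2\eta^2\eta^{-2}=3$. This contradicts minimality.

Hence $\theta''>\theta'$, and the rule reverses the order of all ordinary objects. Therefore

$$\Gamma(\theta',\theta'')\ge\tfrac12(1-2\eta)^2(1-r(h)),\qquad\Gamma^*\le r(h)/2+\eta.$$

Let $h\to\infty$ and $\eta\to0$. □

*Proof of Theorem 1* Write $w=w_F(\delta)$.

*Upper bound.* Let $\Gamma^*\le\delta$, so that $\mathbb EN(D)\le4\delta$. As in the soft margin argument of Frei et al. (2021), we compare $\theta_0$ with a multiple of the optimal rule. Lemma 1(a) and (4) give, for $h>0$,

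$$\Gamma(\theta_0)\le\Psi(\beta/h)-\Gamma^*\le\frac{N(h)}2+\frac{\mathbb E[TQ(T)]}{4h}.\tag{8}$$

By Lemma 1(b), $N(D)\ge\frac15N(h)\min(D/h,1)$. Hence $N(h)\le20\delta/r(h)$.

Next, for all $x,y>0$,

$$xyN(x)\le5x^2N(y)+y^2N(x).$$

This follows from Lemma 1(b) if $y\le x$, and is obvious otherwise. Substitute independent copies of $D'=\min(D,\ell)$ for $x$ and $y$ and take expectations. We obtain

$$m_1(\ell)\,\mathbb E[D'N(D')]\le6m_2(\ell)\,\mathbb EN(D')\le24\delta\,m_2(\ell).$$

Since $m_1(\ell)=\delta\ell$, it follows that

$$\mathbb E[TQ(T);T<\ell]=\mathbb E[T;T<D']\le\mathbb E[D'N(D')]\le24b.$$

For $t\ge\ell$ we have $tQ(t)\le m_2(t)/t\le b$. Thus (8) is at most $10\delta/r(h)+25b/(4h)$. As $\Gamma\le1/2$, we conclude that $W_F(\delta)\le10w$.

*Lower bound.* We have $m_2(t)\le2t\sup_uuQ(u)$, so Lemma 3 settles the case $b=\infty$. Let $b<\infty$. We first show that

$$m_2(s)\le3bs/w\quad\text{for all }s>0.\tag{9}$$

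For $s\ge\ell$ this follows from $w\le1$. Put $u=m_2(\ell)/m_1(\ell)\ge m_1(\ell)$. The inequality

$$\min(x,u)\ge x-x^2/(4u),\tag{10}$$

applied to $x=D'$, gives $m_1(u)\ge\frac34m_1(\ell)$. Taking $h=u$ in (6), we get

$$w\le\frac{4\delta\,m_2(\ell)}{3m_1(\ell)^2}+\frac b{m_1(\ell)}\le\frac{7b}{3m_1(\ell)}.$$

Since $m_2(s)\le s\,m_1(\ell)$ for $s<\ell$, inequality (9) follows.

Let $C=10^6$ and choose an even $M$ with $C/w\le M\le2C/w$. Suppose first that $M\delta>1/50$. Take $X$ uniform on $[0,1]$. By continuity, some $\beta>0$ gives $\Gamma^*=\delta$. Then $W_F(\delta)\ge\delta\ge w/(100C)$.

Now suppose that $M\delta\le1/50$, and define $h$ by $r(h)=M\delta$. Then $\delta/r(h)=1/M\le w/2$, so (6) forces $h\le2b/w$. Choose $t\ge\ell$ with $m_2(t)\ge bt/2$ and put $L=800t$. Since $h\le\ell$,

$$Mh=m_1(h)/\delta\le m_1(\ell)/\delta=\ell\le L/800.$$

Moreover, by (9),

$$m_2(2L/M)+\frac{96hL}M\le\frac{198\,bL}{wM}\le\frac{bL}{1600}\le m_2(L).$$

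So (7) holds. Lemma 2 yields a design with $\Gamma^*\le\delta$ and $\Gamma(\theta_0)\ge w/(2000C)$. □

*Proof of Corollary 1* If $\mu$ is a median of $\varepsilon$, then $\frac12\mathbb P(|\varepsilon-\mu|>t)\le Q(t)\le2\mathbb P(|\varepsilon|>t/2)$. So $|\varepsilon|$ may be replaced by $D$ in all the conditions.

(a) Let $\mathbb ED^2<\infty$, and put $u=\mathbb ED^2/\mathbb ED$ and $\kappa=u/\mathbb ED\ge1$. The ratio $m_2(t)/m_1(t)$ is the average of $2s$ with weight $Q(s)$ over $[0,t]$, so it is nondecreasing with limit $u$. Hence $b\le\delta u$. By (10), $m_1(u)\ge\frac34\mathbb ED$. Taking $h=u$ in (6) gives $w_F(\delta)\le\frac73\kappa\delta$. The displayed bound follows with $\delta=\Gamma^*$, which is always positive. It is trivial if $\Gamma^*=1/4$.

Conversely, let $w_F(\delta)=O(\delta)$. For small $\delta$ there is $h$ such that both $\delta/r(h)$ and $b/h$ are $O(\delta)$. The first bound gives $h=O(1)$, and the second then gives $b=O(\delta)$. Therefore

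$$m_2(\ell)^{1/2}\le m_2(\ell)/m_1(\ell)\le b/\delta=O(1).$$

Since $\ell\to\infty$, we obtain $\mathbb ED^2<\infty$.

(b) If $tQ(t)$ is bounded, then $b=O(1)$, and we take $h=\delta^{-1/2}$ in (6). Otherwise Lemma 3 applies.

(c) The cases $\alpha<1$ and $\alpha>2$ follow from (b) and (a). For $1<\alpha\le2$ we have $1/r(h)\asymp1+h$. Thus $\ell\asymp1/\delta$ and $w_F(\delta)\asymp\delta+\sqrt{\delta b}$. Here $b\asymp\delta^{\alpha-1}$ if $\alpha<2$, and $b\asymp\delta\log(1/\delta)$ if $\alpha=2$.

For $\alpha=1$ we have $b\asymp1$ and $1/r(h)\asymp h/\log h$ for $h\ge2$. One term in (6) increases with $h$ and the other decreases. They have the same order at $h=\sqrt{\delta^{-1}\log(1/\delta)}$, which gives the result. □

Let us relate these results to the estimator $\theta_n$. If $\theta_0$ is unique, then $\Psi(\theta_n)\to\Psi(\theta_0)$ almost surely. By Lemma 1(a), all upper bounds in this paper then hold for $\limsup_n\Gamma(\theta_n)$ as well.

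The lower bounds are not caused by a lack of regularity. Add a small independent, nondegenerate Gaussian vector to $X$ in Lemma 2 or 3, and generate $Y$ from the new features. As the perturbation vanishes, $\Gamma^*$ and $\Psi$ converge, and by convexity the minimizers accumulate only at minimizers of the original criterion. Both lemmas count only strictly reversed pairs, so their bounds persist in the limit.

In the perturbed design $\Delta X$ has a positive continuous density $f$ with Gaussian tails. The Hessian of $\Psi$ at $\theta\ne0$ is $|\theta|^{-1}$ times the integral of $xx^T\mathbb P(\Delta\varepsilon>-\beta^Tx)f(x)$ over the line $\theta^Tx=1$. It is positive definite unless $\theta$ is a negative multiple of $\beta$, and no nonpositive multiple of $\beta$ minimizes $\Psi$. So the assumptions of both theorems of Niemiro and Rejchel (2009) hold.

## 3 Log-concave noise

The normal, logistic and extreme value densities are log-concave. For such noise the constant in Corollary 1(a) can be made small.

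**Theorem 2** *If $\varepsilon$ has a log-concave density, then $\Gamma(\theta_0)\le2\Gamma^*$ for every design and every minimizer $\theta_0$ of $\Psi$.*

*Proof* Convolutions and tail integrals of log-concave densities are log-concave (Prékopa 1973), so $Q$ is log-concave. Choose $h$ with $Q(h)=e^{-1}$. Then $Q(ht)\ge e^{-t}$ for $0\le t\le1$, and $Q(ht)\le e^{-t}$ for $t\ge1$. Put

$$k(t)=3q(ht)-\lambda(t,q(ht)).$$

It suffices to show that $\mathbb Ek(T/h)\ge0$. Indeed, this means $\Psi(\beta/h)\le3\Gamma^*$, and Lemma 1(a) then applies.

For $0\le t\le1$ use $e^{-t}\ge e^{-1/2}(\frac32-t)$ and $(\frac32-t)^2\ge2(1-t)$. We get

$$k(t)=Q(ht)(\tfrac32-t)-(1-t)\ge(2e^{-1/2}-1)(1-t)\ge0.21\,\Lambda(t).$$

For $t\ge1$ we have $k(t)=q(ht)(2-t)\ge-\nu(t)$, where $\nu(t)=\frac12(t-2)_+e^{-t}$.

The function $\nu$ is largest at 3 and convex on $[4,\infty)$. Hence $\nu(t)\le\sum_{j\ge2}y_j\Lambda(t-j)$, where $y_2=y_3=y_4=\nu(3)$ and $y_j=\nu(j)$ for $j\ge5$. The sum of these coefficients is

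$$\frac32e^{-3}+\frac{e^{-5}}2\Big(\frac3{1-e^{-1}}+\frac{e^{-1}}{(1-e^{-1})^2}\Big)<0.1.$$

Lemma 1(b), applied to both signs of $\Delta S$, gives $\mathbb E\nu(T/h)\le0.2\,\mathbb E\Lambda(T/h)$. Thus $\mathbb Ek(T/h)\ge0$. □

We do not know the best constant in Theorem 2. For every $F$ it exceeds one, by a three-point example of the kind used by Gao and Zhou (2015). Take $s>0$ with $Q(2s)>0$, and put $\beta=(1,0)$. Let $X$ equal $(0,0)$, $(s,1)$ or $(2s,1)$ with probabilities $1-2\eta$, $\eta$ and $\eta$. We have $\lambda(v,q)\ge\lambda(1,q)+\min(q,1-2q)|v-1|$, and $\lambda$ is 1-Lipschitz in $v$. So for small $\eta$ the unique minimizer is $(0,1)$. It ties the last two points, whence $\Gamma(\theta_0)>\Gamma^*$.

## 4 Other convex criteria

Call $\psi:\mathbb R\to[0,\infty)$ *admissible* if it is convex, nonincreasing and differentiable at zero with $\psi'(0)<0$. The hinge, squared hinge, logistic and exponential losses are admissible.

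A lower bound for all such functions must let the noise vary. Indeed, suppose that $F$ is known and has a finite mean, and take $\psi(t)=\mathbb E(\Delta\varepsilon-t)_+$. This is a matching loss in the sense of Auer et al. (1996). For it, $\lambda(v,q(T))$ is minimized at $v=T$, so $\beta$ minimizes $\Psi$.

We therefore consider the class $\mathcal F_\alpha$ of continuous $F$ such that

$$\mathbb E\min(D,1)\ge1/3,\qquad\mathbb ED^\alpha\le2.$$

The first condition prevents the second from being met by merely rescaling the noise.

**Theorem 3** *Let $1\le\alpha<2$.*

*(a) For the hinge function, $W_F(\delta)\le90\,\delta^{\alpha/2}$ for all $F\in\mathcal F_\alpha$ and $0<\delta<1/4$.*

*(b) There is $\delta_\alpha>0$ with the following property. For every admissible $\psi$ and every $0<\delta<\delta_\alpha$ there are $F\in\mathcal F_\alpha$ and a design in $\mathbb R^2$, with bounded density and support, such that (3) has a unique minimizer $\theta_0$ and*

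$$\Gamma^*\le\delta,\qquad\Gamma(\theta_0)\ge\delta^{\alpha/2}/2500.$$

To prove (b) we construct two noise distributions under which a noisy feature has the same optimal coefficient. Under at least one of them, a single gap in the true index can be adjusted so that the index receives coefficient zero.

*Proof* (a) We have $\ell\ge1/(3\delta)$ and $m_2(t)\le2t^{2-\alpha}$, so $b\le2(3\delta)^{\alpha-1}$. Also $1/r(h)\le3h$ for $h\ge1$. Taking $h=(3\delta)^{\alpha/2-1}$ in (6) gives $w_F(\delta)\le9\delta^{\alpha/2}$. Now apply Theorem 1.

(b) Normalize $\psi$ so that $\psi'(0)=-1$, and let $\psi'$ denote the right derivative. It is continuous at zero and tends to zero at $+\infty$. Put

$$M=\lceil300\,\delta^{-\alpha/2}\rceil,\qquad h=\frac1{M\delta},\qquad H=h+1.$$

Since $\alpha<2$, we can choose $\delta_\alpha<1/4$ so that $h\ge1$ for $\delta<\delta_\alpha$.

*The design.* Let $J$ be uniform on $\{1,\dots,2M\}$ and let $\xi,\zeta$ be uniform on $[0,1]$, all independent. Put $I=\mathbb I(J>M)$, $R=J+2MI$ and

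$$X=(S,U),\qquad S=HR+h\xi+\gamma I,\qquad U=R+\tau\zeta,\qquad\beta=(1,0).$$

The parameters $0<\tau\le1/2$ and $|\gamma|\le HM$ will be chosen later. Consider the events

$$E_0=\{J_1=J_2\},\qquad E_1=\{J_1\ne J_2,\ I_1=I_2\},\qquad E_2=\{I_1\ne I_2\}.$$

On $E_1$ we have $1\le T\le HM-1$, and on $E_2$ we have $HM+1\le T\le5HM-1$. On both events $S$ and $U$ order the objects as $J$ does, and $1/2\le|\Delta U|\le4M$.

*The two models.* Let $F_{L,p}$ be the distribution of $\varepsilon'+LB$. Here $\varepsilon'$ is uniform on $[0,1]$, and $B$ is an independent Bernoulli variable with variance $p$. For this noise $q(t)=p$ on $[1,L-1]$, and $q(t)=0$ for $t\ge L+1$.

Model 1 has noise $F_{HM,p}$, where $128/M^2\le p\le256/M^2$. Model 2 has noise $F_{5HM,p'}$, where $0<p'\le p$. Thus $q(T)$ equals $p$ on $E_1$ and $0$ on $E_2$ in model 1. It equals $p'$ on both events in model 2.

We have $p\le\delta^\alpha/350$. Also $D\le1$ if $B_1=B_2$, and $1\le D\le11/\delta$ otherwise. As $\mathbb E|\Delta\varepsilon'|=1/3$, both noise distributions belong to $\mathcal F_\alpha$. Since $\mathbb P(T<1)\le1/(Mh)=\delta$, in both models

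$$\Gamma^*\le p/2+\delta/4\le\delta.$$

On $E_0$ the order of $U_1,U_2$ is independent of the responses. Hence for every $s>0$,

$$\Gamma(0,s)\ge\frac1{8M}\ge\frac{\delta^{\alpha/2}}{2500}.$$

It remains to make some point $(0,s)$ the unique minimizer in one of the models.

*The gradient.* Let $\sigma=\operatorname{sign}(Y_1-Y_2)$. In model $i$ define the linear functional

$$\mathcal L_i(Z)=\mathbb E[\psi'(s\sigma\Delta U)\,\sigma\Delta Z].$$

Since $\Delta U$ has a density, $2\Psi$ is differentiable at $(0,s)$, with gradient $(\mathcal L_i(S),\mathcal L_i(U))$. The joint distribution of $\sigma$ and the variables $J,\xi,\zeta$ of both objects does not depend on $\gamma$. So neither do the values of $\mathcal L_i$ at $U$, $I$, $\xi$ and $\zeta$.

Put $\omega=-\psi'(s|\Delta U|)-\psi'(-s|\Delta U|)\ge1$ and $\mu_j=\mathbb E[\omega|\Delta U|;E_j]$. Then

$$\mu_1\ge\frac{M^2-1}{6M}\ge\frac M8,\qquad\mu_2\ge M.$$

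Conditioning on the features gives

$$\mathcal L_1(U)=\mu_0+p\mu_1,\qquad\mathcal L_2(U)=\mu_0+p'(\mu_1+\mu_2),\tag{11}$$

where

$$\mu_0=\mathbb E[\psi'(s\tau\Delta\zeta)\,\tau\Delta\zeta;E_0]+\mathbb E[\psi'(s|\Delta U|)\,|\Delta U|;E_1\cup E_2].$$

*Choice of $\tau$, $s$ and $p'$.* The first term of $\mu_0$ is nonnegative, so $\mathcal L_1(U)\ge4M\psi'(s/2)+16/M$. This is positive for $s\ge s_0$, where $s_0$ depends only on $\psi$ and $M$. Fix $\tau$ so small that

$$\tau|\psi'(-4Ms_0)|\le\frac1{2M},\qquad|\psi'(-\tau s_0)|\le2.\tag{12}$$

The value $\mathcal L_1(U)$ is continuous in $s$. Its limit at $s=0$ is $-(1-2p)\mathbb E[|\Delta U|;E_1]-\mathbb E[|\Delta U|;E_2]<0$. So for every $p$ in the allowed range there is $s\in(0,s_0)$ with $\mathcal L_1(U)=0$. Set $p'=p\mu_1/(\mu_1+\mu_2)$. By (11), $\mathcal L_2(U)=0$ as well.

*Choice of the model and of $\gamma$.* We have

$$\mathcal L_2(I)-\mathcal L_1(I)=p'\,\mathbb E[\omega;E_2]\ge\frac{p\mu_1\mu_2}{4M(\mu_1+\mu_2)}\ge\frac p{64}.$$

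Select a model $i$ with $|\mathcal L_i(I)|\ge p/128\ge1/M^2$.

On $E_1\cup E_2$, given $J_1$ and $J_2$, the variable $\Delta\xi$ is centered and independent of $(\sigma,\Delta U)$. So only $E_0$ contributes to $\mathcal L_i(\xi)$. By (12),

$$|\mathcal L_i(\xi)|\le\frac1{3M},\qquad\tau|\mathcal L_i(\zeta)|\le\frac1{2M}.$$

Since $S=HU-H\tau\zeta+h\xi+\gamma I$, we obtain $\mathcal L_i(S)=\gamma\mathcal L_i(I)+\rho$, where $|\rho|\le H/M$ and $\rho$ does not depend on $\gamma$. The value $\gamma=-\rho/\mathcal L_i(I)$ satisfies $|\gamma|\le HM$. With this value the gradient vanishes, so $\theta_0=(0,s)$ minimizes $\Psi$.

*Choice of $p$, and uniqueness.* Let $\mathcal K$ be the set of integers $k$ with $|k|<M$ or $2M<k<4M$. Suppose that $\psi$ is affine on each interval $(s(k-\tau),s(k+\tau))$, $k\in\mathcal K$. Then $\mu_0$ and $\mu_1$ are linear combinations of the corresponding slopes, with coefficients depending only on $M$ and $\tau$. A convex function has only countably many slopes on intervals where it is affine. So $p=-\mu_0/\mu_1$ lies in a countable set determined by $\psi$, $M$ and $\tau$.

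Choose $p$ outside this set. Then for some $k\in\mathcal K$ the above interval contains a point $v$ such that $\psi$ is not affine on any neighborhood of $v$. We may take $v\ne0$, because $\psi$ is differentiable at zero.

In either model, $\sigma\Delta X$ has a positive density on an open rectangle whose second side is $(k-\tau,k+\tau)$. Let $\theta\ne\theta_0$. Since $v\ne0$, this rectangle contains a point $x$ with $\theta_0^Tx=v\ne\theta^Tx$. Hence on a nonempty open subset of the rectangle, $v$ lies strictly between $\theta_0^Tx$ and $\theta^Tx$. It follows that $2\Psi(\theta)=\mathbb E\psi(\theta^T\sigma\Delta X)$ is not affine on the segment from $\theta_0$ to $\theta$. So $\theta$ is not a minimizer. □
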